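\documentclass{scrartcl}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Nearly Tight Bounds for Approximating Distance Tariffs by Zone Tariffs in Planar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zone tariffs often replace fares that grow with the traveled distance.
We ask how large the resulting price changes have to be.
In our model, passengers follow unique time-shortest paths, a zone is counted whenever it is entered, empty zones are permitted, and the price list has $K$ entries.
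For every planar network of treewidth $w$, we determine the smallest mean absolute deviation from a distance tariff that can be guaranteed for all intermediate stations, lengths, travel times and demands.
Up to factors polylogarithmic in the size of the network, it is $\sqrt{\min\{K,w\}}/K$ times the distance charge of the longest journey.
The upper bound does not need planarity and respects the no-elongation and the no-stopover property.
The lower bound holds for any number of zones and any price list, even if speeds differ by a factor of at most two.
Up to such factors, every minor-closed class of networks thus has one of the two rates $1/K$ and $1/\sqrt K$.
Finally, we show that planar networks with uniform speed beat the slower rate and admit deviation $\cO(K^{-2/3}\log^2|V|)$, where $V$ is the set of stations.
\end{abstract}

\textbf{Keywords:} public transport, fare planning, zone tariff, distance tariff, treewidth, discrepancy

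\section{Introduction}

\subsection{Zone Tariffs and Distance Tariffs}

A \emph{distance tariff} charges a base amount and a price per kilometer.
A \emph{zone tariff} partitions the network into zones and reads the fare off a short price list, according to the number of zones on the journey.
When an operator moves from the first kind of tariff to the second, the old fares serve as reference prices, and the new fares should stay close to them.
Sch\"obel and Urban \cite{SU25} study the minimization of the sum of absolute deviations from reference prices and prove that it is NP-hard for zone tariffs.
They also describe the zone count as an approximation of the distance.

In this paper, we determine how good this approximation can be.
There are two simple benchmarks.
A list of $K$ prices cannot cover a range of fares with a relative error of smaller order than $1/K$.
On the other hand, zone borders placed independently at random give a relative error of order $1/\sqrt K$.
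An accuracy of $\delta$ therefore requires between roughly $1/\delta$ and $1/\delta^2$ price levels.
The obstacle to the first bound is that journeys share track, so a border that corrects one fare changes many others.
We show that, in planar networks, the treewidth measures this obstacle.

\subsection{Literature Review}

\paragraph*{Design of Zone Tariffs}
Zone design with reference prices goes back to Hamacher and Sch\"obel, see \cite{HS04}, and is continued in \cite{BK03,SU25}.
These papers provide hardness results, polynomial special cases, heuristics and integer programs.
Revenue maximization is treated in \cite{OB17}, and approximation algorithms for it on trees are given in \cite{HKPPT25}.
The no-elongation and the no-stopover property are analyzed in \cite{SU22}.
We are not aware of earlier bounds on the optimal deviation in terms of the number of price levels and the structure of the network.

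\paragraph*{Rounding Along Shortest Paths}
The numbers of zone borders on the edges form an integer weight function, so our question is a rounding problem.
The complexity of rounding edge weights with a small error on shortest paths is studied in \cite{HKL19}.
The closest work is \cite{BDGHUW24}, where the hereditary discrepancy of unique shortest paths in $n$-node graphs is shown to be $\widetilde\Theta(n^{1/4})$ in the worst case, even for planar graphs.
This does not give a lower bound for zone tariffs.
Hereditary discrepancy only allows to choose signs on a prescribed set of edges.
A zone tariff may put any number of borders on any edge, and it may apply a nonlinear price list.

\paragraph*{Origin of the Methods}
Our general upper bound applies the Gram--Schmidt walk \cite{BDGL17} to a separator decomposition.
Such decompositions have been used for the private release of distances in \cite{Sea16,ETK23}.
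The routes in our lower bound are consistent digital segments in the sense of \cite{CPS12}, placed on a cylinder.
We analyze them with the trace method of \cite{CL01} and a volume argument as in \cite{LSV86}.
The result for uniform speed uses a cut packing theorem \cite{Sch89} and the clustering of \cite{MPX13}.
The idea of controlling chords through the rectangle discrepancy of their endpoints appears, for convex domains in the plane, in \cite{Kor26}.

\subsection{Our Contribution}

We consider zone tariffs with multiple counting in which empty zones are allowed, and passengers who travel on unique time-shortest paths.
Let $\Delta_K(G)$ be the smallest relative mean deviation that $K$ price levels can guarantee on a graph $G$, for all intermediate stations, lengths, travel times and demands.
Our main result, Theorem~\ref{thm:main}, states that \emph{every} planar graph $G$ with $n$ nodes and treewidth $w$ satisfies
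\[
\Delta_K(G)=\frac{\sqrt{\min\{K,w\}}}{K}
\]
up to factors polylogarithmic in $n$.
Up to such factors, $\min\{\sqrt w/\delta,\,1/\delta^2\}$ price levels are thus necessary and sufficient to guarantee accuracy $\delta$.
This holds both for arbitrary and for connected zones.
The upper bound combines known tools, and the main step is the lower bound.

The lower bound uses that time and length are not proportional.
Our second result shows that this is essential: with uniform speed, planar networks admit a better exponent.
Table~\ref{tab:overview} lists the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
network & speeds & worst-case deviation & reference\\
\midrule
any & arbitrary & $\cO\bigl(\min\{\sqrt K,\sqrt w\log^{3/2}n\}/K\bigr)$ & Thm.~\ref{thm:upper}\\
\addlinespace
any planar & within a factor of 2 & $\Omega\bigl(\sqrt k/(K\log^4(2k))\bigr)$ & Thms.~\ref{thm:lower}, \ref{thm:main}\\
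\addlinespace
any planar & uniform & $\cO\bigl(K^{-2/3}\log^2|V|\bigr)$ & Thm.~\ref{thm:uniform}\\
\bottomrule
\end{tabular}
\caption{Bounds for $K$ price levels, with $k=\min\{K,w\}$ and $|V|$ the number of stations.}
\label{tab:overview}
\end{table}

Section~\ref{sec:model} fixes the model.
Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the lower bound.
Uniform speed is the subject of Section~\ref{sec:uniform}, and Section~\ref{sec:conclusion} names what remains open.

\section{General Problem Description}
\label{sec:model}

We follow the terminology of \cite{SU25}.
For a vector $x$ indexed by edges and a path $W$, we write $x(W)$ for the sum of $x$ over the edges of $W$.
The symbol $\log$ denotes the binary logarithm, and the constants in $\cO(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

\begin{definition}[Instance]
A \emph{layout} is a connected simple graph $G$ with $n\ge2$ nodes.
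An \emph{instance} on $G$ consists of
\begin{itemize}
\item a public transport network (PTN) $(V,E)$ that arises from $G$ by subdividing edges with any number of intermediate stations,
\item a length $l_e>0$ and a travel time $\tau_e>0$ for each $e\in E$,
\item a non-empty set $D$ of origin-destination (OD) pairs of distinct stations, each with $t_d\in\NN_{\ge1}$ passengers and a \emph{route} $W_d$, which is the unique time-shortest path between its ends,
\item reference prices $r_d=f+p\cdot l(W_d)$ with $f\ge0$ and $p>0$.
\end{itemize}
We set $L\coloneqq\max_{d\in D}l(W_d)$.
\end{definition}

\begin{definition}[Zone tariff with $K$ price levels]
Let $K\ge2$.
A \emph{zone tariff with $K$ price levels} consists of a subdivision of the PTN by \emph{virtual stations}, a partition of all real and virtual stations into zones, and prices $p_1,\dots,p_K\ge0$.
An edge whose ends lie in different zones is a \emph{border}.
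The zone count $\sigma(W)$ of a path $W$ is one plus the number of borders on it.
The fare is $P(\sigma(W))$, where $P(k)\coloneqq p_{\min\{k,K\}}$.
\end{definition}

This counting rule is called \emph{multiple counting}.
Under \emph{single counting}, $\sigma(W)$ would be the number of different zones on $W$.
Virtual stations carry no demand and model empty zones.
Without them, a route consisting of one edge has only two possible fares, however large $K$ is.
Our lower bound holds all the more if they are forbidden.

A tariff has the \emph{no-elongation property} if extending a path never lowers its fare.
It has the \emph{no-stopover property} if splitting a path into two never lowers the total fare.
Sufficient conditions are that $P$ is non-decreasing and that $P(k)\le P(i)+P(k-i+1)$ for all $i\le k$, respectively \cite{SU22}.

\begin{definition}[Deviation]
The \emph{relative deviation} of a zone tariff is
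\[
\dev\coloneqq\frac{\sum_{d\in D}t_d\,|r_d-P(\sigma(W_d))|}{pL\sum_{d\in D}t_d}.
\]
We denote by $\Delta_K(G)$ the supremum, over all instances on $G$, of the infimum of $\dev$ over all zone tariffs with $K$ price levels.
\end{definition}

The numerator is the objective function of \cite{SU25}.

\begin{remark}
\label{rem:unique}
Every subpath of a route is the unique time-shortest path between its ends.
Hence a route and an arbitrary time-shortest path are disjoint or intersect in one common subpath.
\end{remark}

\section{Upper Bound}
\label{sec:upper}

We set $\lambda\coloneqq(K-1)/(2L)$, so that $\lambda l(W_d)\le K$ for all $d\in D$.
The first lemma turns integer edge weights into tariffs.

\begin{lemma}
\label{lem:tariff}
Let $Y\in\NN_0^E$ be a random vector with $\EE|Y(W_d)-\lambda l(W_d)|\le\beta$ for all $d\in D$.
Then $Y$ defines a zone tariff with $K$ price levels and $\EE[\dev]\le4\beta/K$ that has the no-elongation and the no-stopover property.
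The same fares can be realized with at most two arbitrary zones, with connected zones, or with single counting and arbitrary zones.
\end{lemma}
\begin{proof}
Put all real stations into a zone $Z_1$.
On every edge $e$ with $Y_e\ge1$, insert $2Y_e-1$ virtual stations and assign them alternately to $Z_2,Z_1,\dots,Z_2$.
Then $\sigma(W)=1+2Y(W)$.
With $p_k\coloneqq f+pL(k-1)/(K-1)$, the fare of $W$ is
\[
f+p\cdot\min\{Y(W)/\lambda,\,L\}.
\]
Since $l(W_d)\le L$, the fare of $W_d$ differs from $r_d$ by at most $p\,|Y(W_d)-\lambda l(W_d)|/\lambda$.
Thus $\EE[\dev]\le\beta/(\lambda L)\le4\beta/K$.
Both properties hold because $y\mapsto\min\{y,L\}$ is non-decreasing and subadditive and $f\ge0$.

Splitting the zones into their components changes no border.
If instead every station of $Z_2$ becomes a zone of its own, the single count of $W$ is $1+Y(W)$, and the prices $f+p\min\{(k-1)/\lambda,L\}$ yield the same fares.
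\end{proof}

By \emph{independent rounding} of a number $x\ge0$ we mean a random choice from $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$, independent of all other choices.
Its variance is at most $\min\{x,1\}$.
We also need a dependent rounding.

\begin{lemma}[\cite{BDGL17}]
\label{lem:gs}
Let $x$ be a non-negative vector and $M$ a matrix whose columns have squared Euclidean norm at most $\kappa$.
In polynomial time one can sample a non-negative integer vector $Y$ with $\EE Y=x$, $\|Y-x\|_\infty\le1$ and
\[
\EE\,\langle y,M(Y-x)\rangle^2\le10(\kappa+1)\|y\|_2^2\quad\text{for all }y.
\]
\end{lemma}
\begin{proof}
Given vectors $v_i$ of norm at most $1$ and numbers $u_i\in[-1,1]$, the algorithm of \cite[Thm.~1.3]{BDGL17} samples signs $\chi_i$ such that $S=\sum_i(\chi_i-u_i)v_i$ satisfies $\EE e^{\langle y,S\rangle}\le e^{20\|y\|_2^2}$ for all $y$.
In particular, $\EE S=0$ and $\EE\langle y,S\rangle^2\le40\|y\|_2^2$.
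Stack $M$ on the identity matrix, and let $v_i$ be the columns divided by $\sqrt{\kappa+1}$.
Now set $u_i\coloneqq2(x_i-\lfloor x_i\rfloor)-1$ and $Y_i\coloneqq\lfloor x_i\rfloor+(\chi_i+1)/2$.
\end{proof}

\begin{lemma}
\label{lem:tw}
Consider an instance on a layout $G$ of treewidth $w$, and let $x\in\RR_{\ge0}^E$.
There is a random vector $Y\in\NN_0^E$ with
$\EE|Y(W_d)-x(W_d)|=\cO(\sqrt w\log^{3/2}n)$ for all $d\in D$.
It can be sampled in polynomial time if a tree decomposition of width $w$ is given.
\end{lemma}
\begin{proof}
Assume first that the PTN is $G$ itself.
Every subgraph of $G$ has a non-empty separator of at most $w+1$ nodes whose removal leaves components of at most half its size.
Starting from $G$ and recursing on the components, we obtain \emph{pieces} on at most $\log n+1$ levels.
Pieces on the same level are disjoint.
For every piece and every node $v$ of its separator, fix a tree of time-shortest paths in the piece rooted at $v$.
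A route meets the separator of the smallest piece containing it.
By Remark~\ref{rem:unique}, it is the union of two root paths of one of the trees.

Traverse each tree depth-first.
Record the unit vector of an edge when descending along it and the negative unit vector when ascending.
This gives a sequence of at most $2n$ vectors, and the incidence vector of every root path is the sum of a prefix.
A \emph{dyadic interval} is a set $\{j2^u,\dots,(j+1)2^u-1\}$.
Number the positions from $0$, and let $M$ have one row for every tree and dyadic interval, namely the sum of the vectors at these positions.

An edge lies in $\cO(w\log n)$ trees and has $\cO(\log n)$ non-zero entries per tree, each equal to $\pm1$.
Hence $\kappa=\cO(w\log^2n)$.
Every prefix splits into $\cO(\log n)$ dyadic intervals, so the incidence vector of a route is $y^\top M$ for some $y$ with $\|y\|_2^2=\cO(\log n)$.
Lemma~\ref{lem:gs} gives the claim.

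In general, we add up $x$ and $\tau$ along each subdivided edge of $G$ and round on $G$.
Suppose that such an edge has value $X>0$ and is rounded to $X'$.
Label the station at $x$-distance $z$ from its first end by $\lfloor zX'/X\rfloor$, and let $Y$ consist of the differences of consecutive labels.
If $X=0$, set $Y=0$ there.
Every subpath of the subdivided edge has error at most $|X'-X|+1\le2$.
A route consists of at most two such subpaths and a unique time-shortest path in $G$, so its error grows by at most $4$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Every layout $G$ with $n$ nodes and treewidth $w$ satisfies
\[
\Delta_K(G)=\cO\Bigl(\min\bigl\{\sqrt K,\ \sqrt w\log^{3/2}n\bigr\}\big/K\Bigr).
\]
This bound is achieved by tariffs with the properties stated in Lemma~\ref{lem:tariff}.
\end{theorem}
\begin{proof}
Let $x\coloneqq\lambda l$.
If all edges are rounded independently, then $Y(W_d)$ has variance at most $x(W_d)\le K$.
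Apply Lemma~\ref{lem:tariff} to this rounding or to the one from Lemma~\ref{lem:tw}.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

We construct routes whose lengths vary in many independent directions when the edge lengths vary.
We then show that zone tariffs produce too few fare patterns to follow these variations.

\subsection{A Ring-Radial Network}

Let $s=2^b\ge4$ and $m\coloneqq2s^2$.
On the nodes $(z,i)$ with $z\in\ZZ_{4s}$ and $-1\le i\le s$, we define the graph $H_s$ by the following edges and discard isolated nodes:
\begin{itemize}
\item the $2m$ \emph{ring edges} $\{(z,i),(z+1,i)\}$ for $0\le i<s$,
\item the $m$ \emph{spokes} $\{(z,i),(z,i+1)\}$ for $0\le i<s$ and $z+i$ odd,
\item the $2s$ \emph{feeders} $\{(z,-1),(z,0)\}$ for $z$ even, whose ends $(z,0)$ are called \emph{gates}.
\end{itemize}
The maximum degree of $H_s$ is three.

For $0\le i<s$, let $a_i$ arise from $i$ by reversing its $b$ binary digits.
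For $\theta\in\{0,\dots,s\}$, a \emph{path of slope $\theta$} starts at a gate and proceeds as follows for $i=0,\dots,s-1$.
It takes one edge of ring $i$, which increases $z$ if $a_i<\theta$ and decreases $z$ otherwise, and then it takes the spoke to level $i+1$.

The $2s$ paths of one slope are rotations of each other and together use every spoke exactly once.
We call the $m$ paths with $\theta\ge1$ \emph{main paths} and the $4s$ paths with $\theta\in\{0,s\}$ \emph{spirals}.
The spirals cover all ring edges and spokes.

The ring edges $\{(z,i),(z+1,i)\}$ with $z+i$ even get the travel time $1+a_i/s^2$.
All other ring edges and all spokes get the travel time $1$.

\begin{lemma}
\label{lem:routes}
Every path of slope $\theta$ is the unique time-shortest path between its ends.
\end{lemma}
\begin{proof}
Its travel time is less than $2s+1$.
Every path from a gate to level $s$ contains at least $s$ spokes and at least one edge of each ring.
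A time-shortest path therefore contains exactly one edge of each ring.
If it increases $z$ in $j$ rings, its displacement is $2j-s$ modulo $4s$, so the ends force $j=\theta$.
The travel time is $2s$ plus the sum of $a_i/s^2$ over these $\theta$ rings.
This is uniquely minimized by the rings with $a_i<\theta$.
\end{proof}

Let $A\in\{0,1\}^{m\times m}$ be the incidence matrix of main paths (rows) and spokes (columns), and let $\rho\coloneqq\lceil m/(36b)\rceil$.

\begin{lemma}
\label{lem:det}
The matrix $A$ has a $\rho\times\rho$ submatrix $A'$ with $|\det A'|\ge\bigl(\sqrt s/(140b)\bigr)^\rho$.
\end{lemma}
\begin{proof}
Consider main paths with slopes $\theta$ and $\theta+h$, where $h\ge1$.
They move in different directions exactly in the $h$ rings with $\theta\le a_i<\theta+h$.
Each time, the difference of their $z$-coordinates grows by $2$.
Since $2h<4s$, no such ring lies between two common spokes.
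The set $\{\theta,\dots,\theta+h-1\}$ contains a dyadic interval of size $2^u\ge h/4$.
The indices $i$ with $a_i$ in this interval form a residue class modulo $s/2^u$.
Hence the two paths share at most $s/2^u\le4s/h$ spokes.

A main path shares $s$ spokes in total with the paths of any fixed slope.
Therefore the squared entries in one row of $AA^\top$ add up to at most
\[
s^2+2\sum_{h=1}^{s-1}s\cdot\frac{4s}{h}\le9bs^2 .
\]
The eigenvalues of $AA^\top$ are non-negative, their sum is $ms$, and the sum of their squares is at most $9bms^2$.
Those that are at least $s/2$ add up to at least $ms/2$.
By the Cauchy--Schwarz inequality, there are at least $(ms/2)^2/(9bms^2)=m/(36b)$ of them.

The $\rho$-th elementary symmetric function of the eigenvalues is thus at least $(s/2)^\rho$.
By the Cauchy--Binet formula, it equals the sum of $(\det A')^2$ over all $\binom m\rho^2$ submatrices of order $\rho$.
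The claim follows from $\binom m\rho\le(em/\rho)^\rho\le(36eb)^\rho$ and $36e\sqrt2<140$.
\end{proof}

\subsection{Counting the Fare Patterns}

\begin{theorem}
\label{thm:lower}
Let the layout $G$ contain the $g\times g$ grid as a minor, where $g\ge1$, and let $k\coloneqq\min\{K,g\}$.
Then
\[
\Delta_K(G)=\Omega\Bigl(\frac{\sqrt k}{K\log^4(2k)}\Bigr),
\]
even if only instances with $\tau_e\le l_e\le2\tau_e$ for all $e\in E$ are considered.
\end{theorem}
\begin{proof}
We take $f=0$ and $p=1$.
Edges of $G$ that are not mentioned get a length and an equal travel time so large that no route uses them.

First subdivide one edge of $G$ into $2K$ edges of length and time $1$, and send one passenger from its first node to each of the other $2K$ nodes.
A price is closer than $1/2$ to at most one integer, so at least $K$ passengers have deviation at least $1/2$.
Hence $\Delta_K(G)\ge1/(8K)$, and we may assume that $k$ exceeds any fixed constant.

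Let $s=2^b$ be the largest power of two with $8s\le k$, and set
\[
\varepsilon\coloneqq10^{-7},\qquad
\alpha\coloneqq\frac{\varepsilon\sqrt s}{b^2},\qquad
q\coloneqq\frac{\varepsilon s}{b^2},\qquad
J\coloneqq\Bigl\lceil\frac{3K}{q}\Bigr\rceil .
\]
For large $k$ we have $1\le\alpha\le q\le K$ and $3\le J\le4K/q$.

\emph{Step 1: the instances.}
In the $8s\times8s$ grid, the $s+2$ outermost concentric cycles and $4s$ parallel segments crossing them contain a subdivision of $H_s$.
So $H_s$ is a minor of $G$.
As its maximum degree is three, $G$ contains a subdivision of $H_s$.
We identify the edges of $H_s$ with the corresponding paths and distribute lengths and times proportionally along them.

The travel times of ring edges and spokes are as above.
For $\xi\in[0,1]^m$, every ring edge gets length $2$ and every spoke $e$ gets length $1+\xi_e$.
A main path $W$ then has length $3s+(A\xi)_W\le4s$.
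On each feeder, time equals length, and we place stations numbered $j=1,\dots,J$ at distance $12sj$ from the gate.

A \emph{trip of group $j$} starts at station $j$ of a feeder and travels to the gate.
From there it follows either a complete main path (a \emph{main trip}) or the first $i$ edges of a spiral, where $1\le i\le2s$.
Every group has $m+4s\cdot2s=5m$ trips.
Each trip has one passenger, and trips with equal ends form one OD pair.
By Lemma~\ref{lem:routes} this is an instance, and $L\le16sJ\le64Kb^2/\varepsilon$.

We show that, for some $\xi$, every zone tariff with $K$ price levels has mean absolute deviation greater than $\alpha$.
This proves the theorem because $\alpha/L\ge\varepsilon^2\sqrt s/(64Kb^4)$.
In Steps 2 to 4, fix a vector $\xi$ and a tariff with mean absolute deviation at most $\alpha$.

\emph{Step 2: a group with few price levels.}
The reference prices of group $j$ lie in $[12sj,12sj+4s]$.
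Let
\[
I_j\coloneqq\{i\in\{1,\dots,K\}:\ 12sj-4s\le p_i<12sj+8s\}.
\]
These sets are disjoint, so fewer than $J/3$ groups have $|I_j|>q$, and at most one has $K\in I_j$.
Fewer than $J/3$ groups have a mean deviation above $3\alpha$.
Hence there is a group $j$ with $|I_j|\le q$, with $K\notin I_j$, and with total deviation at most $15m\alpha$.
From now on we only consider this group.

Call a trip \emph{regular} if its zone count lies in $I_j$.
Every other trip has deviation at least $4s$; for zone counts above $K$ this follows from $K\notin I_j$.
So at most $15m\alpha/(4s)\le8sq$ trips are irregular.

\emph{Step 3: few edges carry borders.}
Let $X_e$ be the number of borders on a ring edge or spoke $e$, and let $S\coloneqq\{e:X_e>0\}$.
Along one spiral, the trips that end with an edge of $S$ have pairwise different zone counts, so at most $q$ of them are regular.
The $4s$ spirals cover $S$.
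Hence $|S|\le4sq+8sq=12sq$.

\emph{Step 4: few fare patterns.}
For each main trip, subtract $12sj+3s$ from its fare and replace the result by a nearest element of $\{0,\dots,s\}$.
This defines a vector $\varphi\in\{0,\dots,s\}^m$.
Since $A\xi\in[0,s]^m$, it satisfies
\begin{equation}
\label{eq:close}
\|A\xi-\varphi\|_1\le15m\alpha+m/2\le16m\alpha .
\end{equation}
We count the vectors $\varphi$ that can arise in this way, over all $\xi$ and all tariffs.

There are at most $(3m+1)^{12sq}$ choices of $S$.
Given $S$, the zone count of a main trip is a fixed linear form in at most $14sq$ variables: the numbers $X_e$ for $e\in S$, and the zone counts on arrival at the $2s$ gates.
Partition the main trips into classes of equal zone count.
The partition is determined by which of the fewer than $m^2$ differences of two forms vanish.
Choose a maximal linearly independent subset of the vanishing differences.
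It has at most $14sq$ elements, and a difference vanishes if and only if it lies in their span.
So there are at most $(m^2+1)^{14sq}$ partitions.

By Step 2, there are at most $q+8sq\le9sq$ classes, and $\varphi$ is constant on each class.
The number of possible vectors $\varphi$ is therefore at most
\[
(3m+1)^{12sq}\,(m^2+1)^{14sq}\,(s+1)^{9sq}\le s^{150sq}=2^{75\varepsilon m/b}\le2^\rho .
\]

\emph{Step 5: volume.}
Fix $\varphi$, and fix the coordinates of $\xi$ outside the columns of the submatrix $A'$ from Lemma~\ref{lem:det}.
If \eqref{eq:close} holds, then $A'$ maps the remaining coordinates into a fixed $\ell_1$-ball of radius $16m\alpha$ in $\RR^\rho$.
By Fubini's theorem, the vectors $\xi\in[0,1]^m$ satisfying \eqref{eq:close} have volume at most
\[
\frac{(32m\alpha)^\rho}{\rho!\,|\det A'|}
\le\Bigl(32e\cdot36b\cdot\alpha\cdot\frac{140b}{\sqrt s}\Bigr)^\rho
\le(5\cdot10^5\,\varepsilon)^\rho\le4^{-\rho}.
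\]
Thus the vectors $\xi$ that admit a tariff with mean absolute deviation at most $\alpha$ lie in a set of volume at most $2^{-\rho}<1$.
\end{proof}

The proof makes no assumption on the number or shape of the zones, and the price list need not be monotone.

\subsection{Planar Networks and Minor-Closed Classes}

\begin{theorem}
\label{thm:main}
There are absolute constants $c,c'>0$ such that every planar layout $G$ with $n$ nodes and treewidth $w$ and every $K\ge2$ satisfy
\[
\frac{c}{\log^4(2k)}\cdot\frac{\sqrt k}{K}
\ \le\ \Delta_K(G)\ \le\
c'\log^{3/2}n\cdot\frac{\sqrt k}{K},
\qquad\text{where }k\coloneqq\min\{K,w\}.
\]
The same holds for layouts that exclude a fixed minor, with $c$ depending on that minor.
\end{theorem}
\begin{proof}
A planar graph of treewidth $w$ has a grid minor of side $\Omega(w)$ \cite{RST94}.
So does a graph that excludes a fixed minor, with a constant depending on that minor \cite{DH08}.
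Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\begin{corollary}
Let $\mathcal G$ be a minor-closed class of graphs.
\begin{enumerate}
\item If $\mathcal G$ has bounded treewidth, then every layout $G\in\mathcal G$ satisfies $1/(8K)\le\Delta_K(G)=\cO(\log^{3/2}n/K)$, with a constant depending on $\mathcal G$.
\item Otherwise, every layout $G\in\mathcal G$ satisfies $\Delta_K(G)=\cO(1/\sqrt K)$, and for every $K$ there is one with $K^2$ nodes and $\Delta_K(G)=\Omega(1/(\sqrt K\log^4K))$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}, and the bound $1/(8K)$ was shown in the proof of Theorem~\ref{thm:lower}.
A minor-closed class of unbounded treewidth contains all grids \cite{RST94}.
Apply Theorem~\ref{thm:lower} to the $K\times K$ grid.
\end{proof}

\section{Planar Networks with Uniform Speed}
\label{sec:uniform}

On the $K\times K$ grid, the instances of Theorem~\ref{thm:lower} have $\cO(K^2)$ stations, and their speeds differ by a factor of at most two.
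The case $\eta=0$ of the next theorem shows that some variation in speed is needed for such instances.

\begin{theorem}
\label{thm:uniform}
Consider an instance with a planar PTN $(V,E)$ and $\tau_e\le l_e\le(1+\eta)\tau_e$ for all $e\in E$, where $\eta\ge0$.
Then there is a zone tariff with $K$ price levels, with the properties stated in Lemma~\ref{lem:tariff}, and with
\[
\dev=\cO\bigl(K^{-2/3}\log^2|V|+\sqrt{\eta/K}\bigr).
\]
\end{theorem}

In this section we fix a plane embedding and set $x\coloneqq\lambda\tau$ and $\Lambda\coloneqq\log(2|V|)$.
All distances refer to $x$.
Routes are unique shortest paths with $x(W_d)\le K$.

The idea is to round whole cuts instead of single edges.
This makes the error of passing through a region polylogarithmic, however large the region is.
Near the ends of a route we have no such control, and we balance the two effects by the size of the regions.

\subsection{Rounding Cuts}

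A \emph{bond} is an inclusion-minimal non-empty edge cut.
In a connected plane graph, the bonds correspond to the cycles of the dual graph.
Let $U\subsetneq V$ be such that $V\setminus U$ is connected.
A \emph{chord} of $U$ is a subpath of a route that lies in $U$ and whose ends both have a neighbor outside $U$.

\begin{lemma}
\label{lem:chords}
There are a family $\mathcal B$ of bonds of the graph induced by $U$ and a random non-negative integer vector $Y$ on its edges with $\EE Y=x$ such that:
\begin{enumerate}
\item A chord contains at most one edge of each bond in $\mathcal B$, and it contains one exactly if the bond separates its ends.
\item If every bond in $\mathcal B$ meets at most $16$ of the chords $W_1,\dots,W_k$, then $\sum_iY(W_i)$ has variance $\cO(k\Lambda^4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat the components $H$ of the induced graph independently.
The set $V\setminus U$ lies in one face $F$ of $H$, and the ends of all chords in $H$ lie on the boundary of $F$.

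By \cite{Sch89}, a plane bipartite graph has pairwise edge-disjoint cuts such that the distance of any two nodes on a given face equals the number of cuts separating them.
For rational $x$, we apply this after scaling $x$ to even integers and subdividing the edges.
Real $x$ follows by a limit.
We split the cuts into bonds and obtain bonds $B\in\mathcal B$ with weights $\mu_B>0$ such that
\[
x'\coloneqq x-\sum_{B\in\mathcal B}\mu_B\mathbf 1_B\ge0
\qquad\text{and}\qquad
\dist_H(u,v)\le\sum_{B\text{ separates }u,v}\mu_B
\]
for all $u,v$ on the boundary of $F$.
A chord $W$ with ends $u,v$ satisfies
\[
x(W)=\dist_H(u,v)\le\sum_{B\text{ separates }u,v}\mu_B\le\sum_B\mu_B|B\cap W|\le x(W).
\]
Equality holds throughout, which gives the first claim and $x'(W)=0$.

Number the $\cO(|V|)$ positions on the boundary walk of $F$.
A dual cycle visits $F$ at most once.
So the positions that a bond separates from the first position form an interval $[i,j]$.
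If this interval is empty, the bond meets no chord.
Otherwise, we represent the bond by the point $(i,j)$.
A chord with ends at positions $u<v$ meets the bond exactly if $i\le u\le j<v$ or $u<i\le v\le j$.
These two rectangles split into $\cO(\Lambda^2)$ products of dyadic intervals.

Let $M$ be the incidence matrix between those products that contain a point (rows) and the bonds (columns).
Every column has $\cO(\Lambda^2)$ ones.
Round $\mu$ to $\hat\mu$ by Lemma~\ref{lem:gs}, and let $Y$ be $\sum_B\hat\mu_B\mathbf 1_B$ plus an independent rounding of $x'$.
The total error on $W_1,\dots,W_k$ is $\langle y,M(\hat\mu-\mu)\rangle$, where $y$ counts how often each row is used.
The entries of $y$ are at most $16$ and add up to $\cO(k\Lambda^2)$.
Thus $\|y\|_2^2=\cO(k\Lambda^2)$, and the second claim follows.
\end{proof}

\subsection{Decomposition into Regions}

Let $R>0$.
We use the clustering of \cite{MPX13}.
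Every node $u$ draws an independent exponential shift $\zeta_u$ of rate $\ln(2|V|)/R$, and every node $v$ joins the center $u$ that minimizes $\dist(u,v)-\zeta_u$.
An edge $e$ is \emph{cut}, that is, joins two clusters, with probability $\cO(x_e\Lambda/R)$.
We condition on all shifts being at most $R$.
This event has probability at least $1/2$, so the bound remains valid.
Every node of a cluster $C$ is then within distance $R$ of the center $o_C$, and all shortest paths from $o_C$ to this node stay in $C$.

Fix such a partition and a root cluster $C_0$.
The \emph{pockets} of a cluster $C$ are the components of $V\setminus C$ that do not contain $C_0$.
Let $C^+$ be the union of $C$ and its pockets.
A pocket is \emph{light} if it has at most $|C^+|/2$ nodes.
The \emph{region} $U_C$ is the union of $C$ and its light pockets.
The set $V\setminus U_C$ has at most two components, and every edge leaving $U_C$ starts in $C$.

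\begin{lemma}
\label{lem:regions}
The regions of two different clusters are disjoint or strictly nested.
Every node lies in at most $\Lambda$ regions.
\end{lemma}
\begin{proof}
Say that $C'\ne C$ is below $C$ if every path from $C'$ to $C_0$ meets $C$.
This is the order of the dominator tree of the clusters, and $C^+$ consists of $C$ and the clusters below it.
Incomparable clusters thus have disjoint regions.
If $C'$ is below $C$, then the connected set $(C')^+$ lies in one pocket of $C$.
If this pocket is not light, the regions are disjoint.
Otherwise, $U_{C'}\subsetneq U_C$ and $|(C')^+|\le|C^+|/2$.
\end{proof}

A \emph{crossing} of $C$ is a maximal subpath in $U_C$ of a route that has both ends outside $U_C$.
The ends of a crossing lie in $C$.
So it has length at most $2R$, and all its nodes are within distance $2R$ of $o_C$.
Let $E_C$ be the set of edges on crossings of $C$.

We call $C$ \emph{active} unless there is a cluster $C'$ with $U_C\subsetneq U_{C'}$ and $\dist(o_C,o_{C'})\le4R$.
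By Lemma~\ref{lem:regions}, the sets $E_C$ of the active clusters are pairwise disjoint.

For every active cluster $C$ with $U_C\ne V$, we independently round the edges inside $U_C$ as follows.
For each component of $V\setminus U_C$, choose a neighbor in $C$.
Let $\Gamma\subseteq C$ be the union of the at most two paths to these neighbors in a shortest-path tree rooted at $o_C$.
The complement of $U\coloneqq U_C\setminus\Gamma$ is connected.
\begin{itemize}
\item The edges inside $U$ are rounded by Lemma~\ref{lem:chords}.
\item An edge of $\Gamma$ from a parent $u$ to a child $v$ gets the value $\lfloor\dist(o_C,v)+\omega\rfloor-\lfloor\dist(o_C,u)+\omega\rfloor$, with one uniformly random $\omega\in[0,1)$.
\item The other edges inside $U_C$ are rounded independently.
\end{itemize}
We let $Y$ take these values on $E_C$.
All edges that lie in no set $E_C$ of an active cluster are rounded independently.
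Then $Y\in\NN_0^E$ and $\EE Y=x$.

A route may cross the same region many times, and the errors of these crossings are correlated.
The next lemma shows that this does no harm.

\begin{lemma}
\label{lem:crossings}
If a route $W$ has $k\ge1$ crossings of an active cluster $C$, then the sum of $Y$ over these crossings has variance $\cO(k\Lambda^4)$.
\end{lemma}
\begin{proof}
By Remark~\ref{rem:unique}, $W$ meets each of the paths of $\Gamma$ in at most one subpath.
The values on $\Gamma$ telescope and contribute an error of at most $2$.
At most four other edges of $W$ have an end in $\Gamma$.
Deleting the nodes of $\Gamma$ from the crossings leaves at most $k+2$ chords of $U$, and all but at most four of them are complete crossings.
By Lemma~\ref{lem:chords}, it suffices to show that a bond $B\in\mathcal B$ meets at most $12$ of these complete crossings.

Suppose that $B$ meets $13$ of them.
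Let $H$ be the component of the graph induced by $U$ that contains $B$, and let $F$ be its face containing $V\setminus U$.
Removing the part inside $F$ from the dual cycle of $B$ leaves a curve $\gamma$.
It crosses every edge of $B$ once and meets $H$ nowhere else.
It also avoids $V\setminus U$ and all edges with an end there.

Orient the $13$ crossings from one side of $B$ to the other.
The adjacent edges of $W$ attach the start and the end of each crossing to components of $V\setminus U_C$.
There are at most four such ordered pairs of components.
Hence four crossings have the same pair.
Name them $W_1,\dots,W_4$ in the order in which $\gamma$ meets them.

If the two components of the pair coincide, close $W_2$ to a cycle $Z$ through this component.
Otherwise, join $W_2$ and $W_4$ through both components to a cycle $Z$.
The part of $\gamma$ between $W_1$ and $W_3$ crosses $Z$ exactly once.
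So $W_1$ and $W_3$ lie on different sides of $Z$.

Now take a shortest path from $o_C$ to an end of $W_1$.
It stays in $C$ and meets $W$ in one subpath, which must therefore be part of $W_1$.
Hence it avoids $Z$.
The same holds for $W_3$.
Thus $W_1$ and $W_3$ are connected through $o_C$ without meeting $Z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Fix the partition and a route $W$, and let $N_W$ be the number of cut edges on $W$.
Call a cluster \emph{terminal} if its region contains an end of $W$.
By Lemma~\ref{lem:regions}, there are at most $2\Lambda$ terminal clusters.
Call an edge of $W$ \emph{near} if both its ends are within distance $6R$ of the center of one terminal cluster.
As $W$ is a shortest path, the near edges have total length at most $24R\Lambda$.

Consider the non-terminal clusters whose regions are maximal among the regions of non-terminal clusters.
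These regions are disjoint.
Let $\mathcal A$ be the set of active clusters among them.
We divide the edges of $W$ into three sets:
\begin{enumerate}
\item the edges on its crossings of clusters in $\mathcal A$,
\item the near edges that are not in the first set,
\item all other edges.
\end{enumerate}

We claim that every edge $e$ of the third set is cut and rounded independently.
Suppose first that $e$ lies inside the region of a non-terminal cluster.
Then it lies on a crossing of a non-terminal cluster $C$ with maximal region.
As $e$ is not in the first set, $C$ is not active.
So a cluster with a strictly larger region has its center within distance $4R$ of $o_C$.
This cluster is terminal, and $e$ is near, a contradiction.
Hence every region containing $e$ belongs to a terminal cluster.
If $e$ were inside a cluster $C$ or in a set $E_C$, then $C$ would be terminal and $e$ would again be near.
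This proves the claim.

Every crossing of a cluster in $\mathcal A$ is entered by its own cut edge, so there are at most $N_W$ of them on $W$.
By Lemma~\ref{lem:crossings} and independence, the error on the first and third set has mean zero and variance $\cO(N_W\Lambda^4)$.
Since $Y\ge0$ and $\EE Y=x$, the expected absolute error on the second set is at most twice its length.

We now average over the partition and use $\EE N_W=\cO(K\Lambda/R)$.
With $R\coloneqq K^{1/3}\Lambda$, this gives
\[
\EE|Y(W)-x(W)|=\cO\bigl(\Lambda^2\sqrt{K\Lambda/R}+R\Lambda\bigr)=\cO(K^{1/3}\Lambda^2).
\]
Finally, add to $Y$ an independent rounding of $\lambda(l-\tau)$.
Its variance on a route is at most $\eta K$.
Lemma~\ref{lem:tariff} completes the proof.
\end{proof}

\section{Conclusion and Further Research}
\label{sec:conclusion}

For multiple counting with empty zones and unique time-shortest routes, we have determined up to polylogarithmic factors how closely zone tariffs can follow a distance tariff on each planar layout.
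In the worst case, the mean price change is about $\sqrt{\min\{K,w\}}$ steps of an evenly spaced price list.
On tree-like networks, the length of the price list is thus almost the only limitation.
On large meshed networks, there are instances in which no choice of zones and prices is much better than random borders.

The results are asymptotic, and the constants have not been optimized.
Three questions remain open.
First, we do not know the optimal exponent for planar networks with uniform speed; it lies between $2/3$ and $1$.
Second, single counting is only partly covered.
The upper bounds hold for it with arbitrary zones, and the lower bound holds for tariffs in which no route re-enters a zone, since the two counting rules then agree.
Third, our constructions use many empty zones.
It would be useful for planners to know which accuracy remains possible with few connected zones that all contain real stations.

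\end{document}
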